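# A Shift Test for Common Causes in Generic Time Series

Claude

*Autonomous unpublished manuscript*

We construct a conservative test of whether several jointly stationary time series could have been produced by a given network of independent hidden sources, each reaching only some of the series. Independence is one such hypothesis; another is that three series are driven in pairs but have no driver in common. The sources and their effects may have arbitrary memory, and the series may take values in any standard Borel spaces. The test uses a single record and is valid at every length. As the record grows, its p-value tends to 0 almost surely for every weakly mixing process the network cannot produce, and to 1 in probability for every ergodic process it can. We also show that when memory is unrestricted, common ancestry is the only testable feature of an acyclic causal graph: a test conservative for one graph can have power above its level against another if and only if some set of series has a common ancestor in the second graph but not the first. The general test can require extremely long records; we give a more economical one for the special case of a common driver.

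Unrelated time series often appear correlated when each is autocorrelated (Yule, 1926). Harris (2020) showed that stationarity of one series is enough to guard against this, by ranking the observed association among time-shifted versions (see also Yuan and Shou, 2024). No conservative test of independence detects every ergodic alternative (Ryabko, 2017; Yao, 2026), but a shift test can detect all dependence between jointly ergodic series that share no persistent oscillation (Yao and Zhou, 2026).

After rejecting independence, one wants to know what connects the series. Three neurons might be correlated because each pair shares an input, or because one input reaches all three. Networks of independent sources impose inequalities as well as independences (Fritz, 2012; Steudel and Ay, 2015), and the inflation technique detects any violation by a known finite distribution (Navascués and Wolfe, 2020; Wolfe et al., 2019). A single autocorrelated record presents two obstacles, however. Shifting one series no longer preserves the null distribution, since it destroys dependence that the network allows. Also, the allowed distributions do not form a convex set, so averaging over time can produce a forbidden one. For this reason, networks cannot be tested if arbitrary time dependence is permitted (Weilenmann et al., 2024).

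Here we show that joint stationarity is enough to make every such network testable against all weakly mixing alternatives. We prove an explicit bound on the false positive rate, which involves only how far the observed frequencies are from those the network allows and how much the record resembles its own shifts. No mixing assumption is made under the null. A converse theorem then determines exactly which acyclic causal graphs can be told apart.

## The test framework

Let $X^1,\dots,X^d$ be jointly stationary series, recorded at times $0,\dots,T-1$. A *network* has $n$ sources, and specifies for each series $v$ the nonempty set $E_v$ of sources that reach it. The null hypothesis is that the series are *compatible* with the network, meaning that their joint law can be generated as

$$X^v=f_v\big((\xi_e)_{e\in E_v}\big),\qquad \xi_1,\dots,\xi_n\ \text{independent}.$$

Here $X^v$ is an entire series and $\xi_e$ the entire history of a source, so any lags and nonlinearities are allowed. The sources need not be stationary, and noise private to a series can be included in any source that reaches it. The null of independence is the case where each source reaches one series.

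The user chooses a *code*, which maps each window of $\ell$ samples of series $v$ to a finite set $A_v$. This gives a sequence $(Z_t)_{t=0}^{L-1}$ in $A=A_1\times\dots\times A_d$, where $L=T-\ell+1$. Let $\hat P$ be its empirical distribution, and let $\mathcal C\subset\mathbb R^A$ be the set of compatible distributions on $A$. The user also chooses a convex set $K\subset\mathbb R^A$ whose Euclidean distance from $\mathcal C$ is at least $\Delta>0$.

It is tempting to reject whenever $\hat P\in K$ and the record is long, but no length is sufficient. Three independent series that each alternate between 0 and 1 with random phase will agree forever with probability 1/4. Their empirical distribution is then that of three identical fair coins, which even pairwise sources cannot produce.

We therefore also compare the coded record with its own shifts. Writing $I$ for the indicator function, define

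$$\Phi_t(a)=I(Z_t=a)-\hat P(a),\qquad C_s(a,b)=\frac1L\sum_t\Phi_t(a)\Phi_{t+s}(b),\qquad H=\frac1L\sum_{|s|<L}\max_{a,b}C_s(a,b),$$

where $t$ runs over times with $0\le t,\,t+s<L$. Let $m=\lceil 2n/\Delta^2\rceil$, and set

$$p=\min\left\{1,\ \left(4H/\Delta^4\right)^{1/m^n}\right\}\ \text{ if }\hat P\in K,\qquad p=1\ \text{ otherwise.}$$

We prove that $\mathbb P(p\le\alpha)\le\alpha$ under the null, for every $T$ (Appendix, Theorem 3).

The reasoning is as follows. Imagine making $m$ copies of each source, and generating a record from each of the $m^n$ combinations. If one record has a fair chance of giving $\hat P\in K$ with $H$ small, there is some chance that all of them do. At any single time, the frequencies across this ensemble are compatible with the network, but averaged over time they are not. The records must therefore fluctuate in unison, including pairs built from entirely different copies. This is unlikely for independent stationary records unless they resemble their own shifts.

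The user's choices can be eliminated. We list countably many codes and sets $K$, with p-values $p_1,p_2,\dots$, and take

$$p^*=\min\Big\{1,\ \min_{k\le T}k(k+1)p_k\Big\}.$$

This is again conservative. For a fixed list given in the Appendix, $p^*\to0$ almost surely for every incompatible process that is *weakly mixing*, meaning that it is ergodic and has no perfectly persistent rhythm. All mixing processes qualify, however slowly they mix. For every compatible ergodic process, $p^*\to1$ in probability (Theorem 6).

### Example

Consider $d\ge3$ real-valued series, each the pointwise maximum of $d-1$ sources, with all sources independent copies of one stationary process. In the *pairwise* model there is one source for each pair of series. In the *common* model one source reaches every series, and each series has $d-2$ private sources. Any two series have exactly the same joint law in both models, so no analysis of a single pair can separate them.

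The general test applies to the null that each source reaches at most two series, but here there is also a simpler one. Say that a series *peaks* at $t$ if its value exceeds all others within $N$ steps. For a stationary series this has probability at most $1/(N+1)$ (Harris, 2020, Theorem 2). Finner's inequality states that if events $B_v$ are determined by independent sources, each source entering at most $c$ of them, then

$$\mathbb P\Big(\bigcap_v B_v\Big)\le\prod_v\mathbb P(B_v)^{1/c}$$

(Finner, 1992; for its use in networks see Renou et al., 2019b). Let $F$ be the fraction of times $N\le t<T-N$ at which all $d$ series peak. Under the null $\mathbb E[F]\le(N+1)^{-d/2}$, so by Markov's inequality $(N+1)^{-d/2}/F$ is a conservative p-value, whatever the autocorrelations.

To calculate its power, take the common model with serially independent, continuously distributed sources. There are $(d-1)^2$ sources, and all series peak at $t$ if the common source at $t$ is the largest of the $(d-1)^2(2N+1)$ source values in the window. As $T\to\infty$, the p-value thus converges to at most

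$$\frac{(d-1)^2(2N+1)}{(N+1)^{d/2}}.$$

This can be made arbitrarily small by increasing $N$. For six series and $N=31$ it is below 0.05.

### Discussion

We have shown that any network of independent sources can be tested from one jointly stationary record, with power tending to one against every weakly mixing process that it cannot produce.

The result extends to causal graphs in which the observed series act on one another. Each series is a function of the noise entering at its ancestors, so a graph implies a network, which can be tested. With unrestricted memory, no finer distinction between acyclic graphs is testable (Theorem 8). A chain $X^1\to X^2\to X^3$, for example, can imitate any stationary process on three series, because each series can pass information to the next through rare deviations. Conclusions about direction or mediation that go beyond common ancestry thus require further assumptions.

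The result also bears on quantum networks, where Weilenmann et al. (2024) showed that arbitrary time dependence prevents any demonstration of nonclassicality without inputs. Independent repetitions of the triangle experiment of Renou et al. (2019a) form a weakly mixing, incompatible process. Our test therefore eventually excludes all classical triangle models with jointly stationary outputs, even if the sources have arbitrary memory and each party sees the whole history of its own two sources.

Neither main assumption can simply be dropped. The alternating series above show that, for $\alpha<1/4$, no conservative test of the pairwise null has power tending to one against all ergodic alternatives. Sufficiently weak rhythms can nevertheless be tolerated (Proposition 7). Stationarity of each series separately is also insufficient. Let $X^1$ and $X^3$ be independent sequences of fair signs, and set $X^2_t=\sigma_tX^1_t$ and $X^4_t=\sigma_tX^3_t$. For each fixed sign sequence $\sigma$, all four series are individually stationary and $(X^1,X^2)$ is independent of $(X^3,X^4)$. A test conservative for all these laws also rejects with probability at most $\alpha$ when the $\sigma_t$ are independent fair signs, although the two pairs are then dependent.

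The main limitation is efficiency. For serially independent data $H=O(T^{-1/2})$ in probability, so $p$ falls at least as a power of $T$ when the coded distribution is interior to $K$. No nonrandomized conservative p-value can fall faster than a power of $T$, since independent periodic series with random phases reproduce any given record with probability at least $T^{-d}$. Our exponent is tiny, however: $n=3$ and $\Delta=0.2$ give $m^n=150^3$. The general test establishes what can be learned, while applications will need specialized tests like that of the example. We do not know the best possible exponent.

# Appendix

We first prove that the test is conservative (Theorem 3), then that it is consistent (Theorem 6), and finally the result on causal graphs (Theorem 8). Throughout, we use the fact that applying a separate measurable map to each series preserves compatibility.

**Definition.** An *array* is a sequence $\Psi=(\Psi_t)_{t=0}^{L-1}$ of vectors in $\mathbb R^A$. It is *centered* if $\sum_t\Psi_t=0$. We write

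$$\langle\Psi,\Psi'\rangle=\frac1L\sum_{t,a}\Psi_t(a)\Psi'_t(a),\qquad|\Psi|=\langle\Psi,\Psi\rangle^{1/2},$$

and define $H(\Psi)$ by the formula for $H$ with $\Psi$ in place of $\Phi$. The array $\Phi$ of a coded record is centered, and $|\Phi|^2=1-\|\hat P\|^2\le1$.

The first lemma is a conditional form of the variance calculation of Bartlett (1935). The second is the standard convexity bound for complete partite hypergraphs (cf. Erdős, 1964).

**Lemma 1.** *Let $\Psi$ be a fixed centered array, and let $\Phi$ be the array of a stationary $A$-valued process $Z$. Then $\mathbb E\big[\langle\Psi,\Phi\rangle^2\big]\le H(\Psi)$. In particular, $H(\Psi)\ge0$.*

**Proof.** Since $\Psi$ is centered, $\langle\Psi,\Phi\rangle=L^{-1}\sum_t\Psi_t(Z_t)$. Let $C_s$ be computed from $\Psi$. Expanding the square and grouping terms by their time difference gives, by stationarity,

$$\mathbb E\big[\langle\Psi,\Phi\rangle^2\big]=\frac1L\sum_{|s|<L}\sum_{a,b}C_s(a,b)\,\mathbb P(Z_0=a,Z_s=b).$$

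For each $s$ the probabilities sum to 1, so the inner sum is at most $\max_{a,b}C_s(a,b)$. ∎

**Definition.** Take mutually independent copies $\xi_{e,1},\dots,\xi_{e,m}$ of each source $\xi_e$. For $i\in\{1,\dots,m\}^n$, write $\xi^i=(\xi_{1,i_1},\dots,\xi_{n,i_n})$. We write $i\perp j$ if $i_e\ne j_e$ for every $e$, in which case $\xi^i$ and $\xi^j$ are independent.

**Lemma 2.** *If $\mathbb P\big((\xi_1,\dots,\xi_n)\in W\big)=\pi$, then $\mathbb P(\xi^i\in W\text{ for all }i)\ge\pi^{m^n}$.*

**Proof.** Let $B_e$ be the event that $\xi^i\in W$ for all $i$ with $i_{e+1}=\dots=i_n=1$, so that $\mathbb P(B_0)=\pi$. Condition on all copies of the sources other than $e$. Then $B_e$ is an intersection of $m$ independent events, one for each value of $i_e$, each with the same conditional probability as $B_{e-1}$. Jensen's inequality gives $\mathbb P(B_e)\ge\mathbb P(B_{e-1})^m$. Apply this for $e=1,\dots,n$. ∎

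Copying the sources is the inflation construction of Wolfe et al. (2019), and the variance argument below adapts the convergence proof of Navascués and Wolfe (2020). Their argument starts from a known distribution. We apply it to time averages on a possibly rare event, using Lemmas 1 and 2 to bound that event's probability from above and below.

**Theorem 3.** *Let $X$ be jointly stationary and compatible with a network of $n$ sources. Fix a code and a convex set $K$ at distance at least $\Delta>0$ from $\mathcal C$, and let $m=\lceil2n/\Delta^2\rceil$. Then for every $L\ge1$ and $h\ge0$,*

$$\mathbb P\big(\hat P\in K,\ H\le h\big)\le\left(4h/\Delta^4\right)^{1/m^n}.$$

*Consequently $\mathbb P(p\le\alpha)\le\alpha$ for all $0<\alpha<1$.*

**Proof.** Let $\pi$ be the probability on the left. Generate a coded record $Z^i$ from each $\xi^i$, with empirical distribution $\hat P^i$ and array $\Phi^i$. Each $Z^i$ has the law of $Z$. Let $W_i$ be the event that $\hat P^i\in K$ and $H(\Phi^i)\le h$, and let $B=\bigcap_iW_i$. By Lemma 2, $\mathbb P(B)\ge\pi^{m^n}$.

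Define the frequencies across the ensemble at time $t$ by

$$Q_t(a)=m^{-n}\sum_iI(Z^i_t=a).$$

With the values of all copies held fixed, $Q_t$ is the law of $Z^i_t$ for uniformly random $i$. The coordinates of such an $i$ are independent, and component $v$ of $Z^i_t$ depends only on $(i_e)_{e\in E_v}$. Hence $Q_t\in\mathcal C$ surely.

The time average $\bar Q=L^{-1}\sum_tQ_t$ equals $m^{-n}\sum_i\hat P^i$. On $B$ it lies in $K$ by convexity, so $\|Q_t-\bar Q\|\ge\Delta$ for all $t$. Writing $\bar\Phi=m^{-n}\sum_i\Phi^i$, we have $\bar\Phi_t=Q_t-\bar Q$. Thus on $B$,

$$\Delta^2\le|\bar\Phi|^2=m^{-2n}\sum_{i,j}\langle\Phi^i,\Phi^j\rangle.$$

Every term is at most 1, and the fraction of pairs that agree in some coordinate is at most $n/m\le\Delta^2/2$. The pairs with $i\perp j$ therefore contribute at least $\Delta^2/2$. By the Cauchy–Schwarz inequality, and since $B\subseteq W_i$,

$$\frac{\Delta^4}4\,I(B)\le m^{-2n}\sum_{i\perp j}I(W_i)\,\langle\Phi^i,\Phi^j\rangle^2 .$$

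If $i\perp j$ then $Z^j$ is stationary and independent of $Z^i$. Lemma 1, applied conditionally on $Z^i$, shows that each summand has expectation at most $h$. So $\pi^{m^n}\le\mathbb P(B)\le4h/\Delta^4$. For the last statement, take $h=\Delta^4\alpha^{m^n}/4$. ∎

A valid $\Delta$ can be computed when $K$ is a ball. If $P\in\mathcal C$, the same construction gives a random distribution $Q$, generated by sources uniform on $m$ values, with $\mathbb E\|Q-P\|^2\le n/m$: pairs with $i\perp j$ contribute 0 and the others at most 1. A finite search over such sources thus finds the distance from any point to $\mathcal C$ within $\sqrt{n/m}$, for any $m$.

For consistency, we need every incompatible process to be exposed by some finite code. This follows from the next lemma, which for finite spaces is due to Rosset et al. (2018).

**Lemma 4.** *On a product of $d$ compact metric spaces, a weak limit of compatible laws is compatible.*

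**Proof.** Let $\lambda$ be the limit. For each law in the sequence, take infinitely many copies of each source, and let $Y_i$ be the output generated by $\xi^i$, for $i\in\mathbb N^n$. By compactness, these families converge in law along a subsequence. The limit, also written $(Y_i)$, inherits three properties:

1. Its law is unchanged by permuting the values of each coordinate of $i$ separately.
2. Its $v$th components satisfy $Y^v_i=Y^v_j$ almost surely whenever $i$ and $j$ agree on $E_v$.
3. $Y_{\mathbf 1}$ and $Y_{\mathbf 2}$ are independent with law $\lambda$, where $\mathbf 1=(1,\dots,1)$ and $\mathbf 2=(2,\dots,2)$.

The Aldous–Hoover theorem (Kallenberg, 2005, Corollary 7.23) states that a family with property 1 can be represented as

$$Y_i=\Gamma\big((\eta_{J,i_J})_{J\subseteq\{1,\dots,n\}}\big),$$

where $\Gamma$ is measurable, $i_J$ is the restriction of $i$ to $J$, and the variables $\eta$ are independent and uniform. Write $\eta_J$ for those entering $Y_{\mathbf 1}$.

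Let $j$ equal 1 on $E_v$ and 2 elsewhere. Given $(\eta_J)_{J\subseteq E_v}$, the variables $Y^v_{\mathbf 1}$ and $Y^v_j$ are independent and identically distributed. They are also equal, by property 2. So $Y^v_{\mathbf 1}$ is almost surely a function of $(\eta_J)_{J\subseteq E_v}$.

Similarly, $Y_{\mathbf 1}$ and $Y_{\mathbf 2}$ are independent and identically distributed given $\eta_\emptyset$. For continuous $g$, property 3 gives

$$\operatorname{Var}\big(\mathbb E[g(Y_{\mathbf 1})\mid\eta_\emptyset]\big)=\operatorname{Cov}\big(g(Y_{\mathbf 1}),g(Y_{\mathbf 2})\big)=0.$$

Using a countable dense set of such $g$, we can therefore fix a value of $\eta_\emptyset$ under which $Y_{\mathbf 1}$ still has law $\lambda$. Now let source $e$ consist of the $\eta_J$ with $\min J=e$. These sources are independent, and every nonempty $J\subseteq E_v$ has $\min J\in E_v$. Hence $\lambda$ is compatible. ∎

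**Definition.** Let $S$ be the time shift. An *eigenfunction* of a stationary process $X$ is a nonzero, square-integrable, complex function $g$ of its path with $g(SX)=e^{i\theta}g(X)$ almost surely, for some $\theta$. The process is *weakly mixing* if all its eigenfunctions are constant.

**Lemma 5.** *Let $X$ be ergodic, and let $g$ be a bounded $\mathbb R^A$-valued function of its path whose components are orthogonal to all eigenfunctions. Let $\Psi_t$ be $g(S^tX)$ minus its average over $0\le t<L$. Then $H(\Psi)\to0$ almost surely as $L\to\infty$.*

**Proof.** The uniform Wiener–Wintner theorem (Bourgain, 1990; Assani, 2003) states that under these hypotheses, almost surely,

$$\sup_\theta\Big\|\frac1L\sum_{t=0}^{L-1}g(S^tX)e^{it\theta}\Big\|\to0 .$$

Let $\hat\Psi_a(\theta)=\sum_t\Psi_t(a)e^{it\theta}$ and $\epsilon_L=L^{-1}\max_a\sup_\theta|\hat\Psi_a(\theta)|$. Subtracting the average at most doubles the supremum, so $\epsilon_L\to0$. Since $\sum_sC_s(a,b)e^{is\theta}=L^{-1}\overline{\hat\Psi_a(\theta)}\hat\Psi_b(\theta)$, Parseval's identity gives

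$$\sum_sC_s(a,b)^2\le\epsilon_L^2\sum_t\Psi_t(b)^2 .$$

There are fewer than $2L$ shifts, so by the Cauchy–Schwarz inequality,

$$H(\Psi)\le\frac{\sqrt{2L}}L\Big(\sum_{s,a,b}C_s(a,b)^2\Big)^{1/2}\le\sqrt{2|A|}\;\epsilon_L\,|\Psi|.$$

This tends to 0 because $|\Psi|$ is bounded. ∎

**Definition.** Identify the standard Borel value space of each series with a Borel set of infinite binary strings. The *standard code of order $\ell$* keeps the first $\ell$ digits of each of $\ell$ consecutive samples. List all pairs consisting of a standard code and a closed ball $K$, with rational center and radius, at positive distance from the corresponding $\mathcal C$. Let $p_k$ be the p-value for the $k$th pair, using any fixed positive lower bound $\Delta$ on that distance. Set $p_k=1$ if $\ell>T$ or the list is empty. This specifies $p^*$.

**Theorem 6.** *Fix any network, and let $X$ be jointly stationary with values in standard Borel spaces.*

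*(a) If $X$ is compatible, then $\mathbb P(p^*\le\alpha)\le\alpha$ for all $T$ and all $0<\alpha<1$.*

*(b) If $X$ is compatible and ergodic, then $p^*\to1$ in probability as $T\to\infty$.*

*(c) If $X$ is incompatible and weakly mixing, then $p^*\to0$ almost surely.*

**Proof.** (a) By Theorem 3, $\mathbb P(p^*\le\alpha)\le\sum_k\alpha/(k(k+1))=\alpha$.

(b) For each fixed $k$, the empirical distribution converges almost surely to a point of $\mathcal C$, so eventually $p_k=1$. Thus for any $k_0$ and any $\alpha<1$,

$$\limsup_{T\to\infty}\mathbb P(p^*\le\alpha)\le\sum_{k>k_0}\frac{\alpha}{k(k+1)}=\frac\alpha{k_0+1}.$$

Let $k_0\to\infty$.

(c) Suppose the law of $Z_0$ were compatible for every standard code. Form a process from $X$ by keeping the first $\ell$ digits at $\ell$ consecutive times around 0, and setting all other digits to zero. By stationarity, this process is compatible. As $\ell\to\infty$ it converges to $X$ in a product of $d$ compact spaces $\{0,1\}^{\mathbb N\times\mathbb Z}$. Lemma 4 would then make $X$ compatible, a contradiction.

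So for some standard code, the law $P$ of $Z_0$ lies outside $\mathcal C$. This set is closed by Lemma 4, so some listed pair, say the $k$th, has this code and a ball $K$ containing $P$ in its interior. By ergodicity, almost surely $\hat P\in K$ for all large $T$. The functions $I(Z_0=a)-P(a)$ have mean zero, so by weak mixing they are orthogonal to all eigenfunctions. Lemma 5 gives $H\to0$. Hence $p_k\to0$ and $p^*\to0$ almost surely. ∎

A modified statistic retains power in the presence of weak rhythms. For $r\ge0$, let $H_r$ be the minimum of $H(\Psi)$ over centered arrays with $|\Psi-\Phi|\le r$. Let $\mathcal K$ be the sigma algebra generated by the eigenfunctions, and define the *rhythmic amplitude* $\rho$ of a code by $\rho^2=\sum_a\operatorname{Var}\big(\mathbb P(Z_0=a\mid\mathcal K)\big)$.

**Proposition 7.** *Let $0\le r<\Delta$, $\gamma=\Delta(\Delta-r)$ and $m=\lceil2n(1+r)/\gamma\rceil$. For $X$, the code and $K$ as in Theorem 3,*

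$$\mathbb P\big(\hat P\in K,\ H_r\le h\big)\le(4h/\gamma^2)^{1/m^n}.$$

*For any ergodic process with $\rho<r$, $H_r\to0$ almost surely.*

**Proof.** Follow the proof of Theorem 3 with $H_r$ in place of $H$. Let $\Psi^i$ be a minimizer chosen as a function of $Z^i$, and let $\bar\Psi$ be their average. On $B$ we have $|\bar\Phi|\ge\Delta$ and $|\bar\Psi-\bar\Phi|\le r$, so

$$m^{-2n}\sum_{i,j}\langle\Psi^i,\Phi^j\rangle=\langle\bar\Psi,\bar\Phi\rangle\ge|\bar\Phi|\big(|\bar\Phi|-r\big)\ge\gamma.$$

Each term is at most $1+r$, so the pairs with $i\perp j$ contribute at least $\gamma/2$. Lemma 1 applied to $\Psi^i$ gives $\mathbb P(B)\le4h/\gamma^2$, and Lemma 2 gives the bound.

For the second statement, apply Lemma 5 to the functions $I(Z_0=a)-\mathbb P(Z_0=a\mid\mathcal K)$. The resulting array satisfies $|\Psi-\Phi|\to\rho$ by the ergodic theorem, so eventually $H_r\le H(\Psi)$, which tends to 0. ∎

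We turn to causal graphs. The value spaces of the observed series are now fixed standard Borel spaces, each with at least two points.

**Definition.** A *causal graph* $G$ is a finite directed acyclic graph whose vertices include the $d$ observed series; any others are hidden. Each vertex counts as its own ancestor and descendant. A *$G$-process* is the observed part of a system

$$X^u_t=f_u\big((X^w_{t-s})_{w\to u,\ s\ge1},\ U^u_t\big),$$

where the $f_u$ are measurable and the noises $U^u$ are independent stationary processes. Noises and hidden vertices may take values in any standard Borel spaces. The *network of $G$* has one source for each vertex, reaching that vertex's observed descendants.

By induction along the graph, $X^v_t=F_v\big((S^tU^w)_{w\text{ an ancestor of }v}\big)$ for fixed measurable functions $F_v$. Every $G$-process is therefore jointly stationary and compatible with the network of $G$, and the test $p^*$ for this network is conservative for it.

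**Theorem 8.** *Let $G$ and $G'$ be causal graphs with the same observed series.*

*(a) If some set of observed series has a common ancestor in $G'$ but not in $G$, there is a mixing $G'$-process for which the test of the network of $G$ has $p^*\to0$ almost surely.*

*(b) Otherwise, any test on a record of length $T$ that rejects every $G$-process with probability at most $\alpha$ also rejects every $G'$-process with probability at most $\alpha$. If the observed value spaces are finite, the hypothesis is needed only for mixing $G$-processes.*

Part (a) uses the known fact that identical random bits require a common ancestor (Steudel and Ay, 2015). Part (b) hides information in intermediate variables, as Shah and Peters (2020) do with the digits of a continuous variable; we use the rate of rare deviations instead.

**Proof.** (a) Let $D$ be such a set, so $|D|\ge2$, and let $w$ be a common ancestor in $G'$. Let $w$ emit independent fair bits. Let each other descendant of $w$ copy, with a delay of one step, a parent that is a descendant of $w$. Let all remaining vertices be constant. This process is mixing, and each series in $D$ determines the same event, that the bit emitted at time 0 is 1. Each source in the network of $G$ reaches at most $|D|-1$ members of $D$. Compatibility would imply $1/2\le(1/2)^{|D|/(|D|-1)}$ by Finner's inequality, which is false. So Theorem 6(c) applies.

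(b) Fix a $G'$-process, with noises $U^w$ and functions $F_v$. It suffices to approximate the law of its record in total variation by that of a $G$-process.

For each vertex $w$ of $G'$ with observed descendants, choose a common ancestor $g(w)$ of those descendants in $G$. Fix an integer $\Lambda\ge T$ and $0<\epsilon<1/2$. With independent phases $\tau_w$ uniform on $\{0,\dots,\Lambda-1\}$, define

$$M^w_t=S^{(t+\tau_w)\bmod\Lambda}\,U^w .$$

These path-valued processes are independent, stationary and $\Lambda$-periodic. For each vertex $u$ of $G$, let the *state* $\sigma^u_t$ consist of the $M^w_t$ for which $g(w)$ is an ancestor of $u$. For observed $v$, the signal

$$Y^v_t=F_v\big((M^w_t)_{w\text{ an ancestor of }v\text{ in }G'}\big)$$

is a function of $\sigma^v_t$.

Let each hidden vertex of $G$ output its state. For each observed $v$, choose a Borel injection $\phi_v$ from its states into $(0,1)$, and a measurable map $\psi_v$ of its value space to itself with no fixed point. Let $v$ output $\psi_v(Y^v_t)$ with probability $\epsilon\phi_v(\sigma^v_t)$, and $Y^v_t$ otherwise, using a fresh uniform variable at each time.

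We check that this is a $G$-process. Take the noise of $u$ to consist of its uniform variables and the $M^w$ with $g(w)=u$. The state of $u$ is determined by this noise and the current states of its parents, so we need only show that each vertex's current state is a fixed measurable function of its past outputs. For a hidden vertex, $\sigma^u_t=X^u_{t-\Lambda}$. For an observed vertex, conditionally on the $M^w$, the outputs $X^v_{t-\Lambda},X^v_{t-2\Lambda},\dots$ are independent and take two distinct values with probabilities $q$ and $1-q$, where $q=\epsilon\phi_v(\sigma^v_t)<1/2$. The fraction of $k$ with $X^v_{t-(2k-1)\Lambda}\ne X^v_{t-2k\Lambda}$ converges almost surely to $2q(1-q)$. This determines $q$, and hence $\sigma^v_t$, measurably because a Borel injection has a Borel inverse on its image.

With probability at least $1-|G'|T/\Lambda$, where $|G'|$ is the number of vertices, every phase satisfies $\tau_w\le\Lambda-T$. Given any such phases, $M^w_t=S^t(S^{\tau_w}U^w)$ for $0\le t<T$. The noises are independent and stationary, so $(Y_t)_{t=0}^{T-1}$ then has exactly the law of the $G'$-record. The outputs differ from $Y$ on these times with probability at most $dT\epsilon$. The total variation distance is therefore at most $|G'|T/\Lambda+dT\epsilon$, which can be made arbitrarily small.

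Finally, suppose the observed value spaces are finite. We show that the record of any $G$-process can be approximated by that of a mixing one. Visit the vertices with children before parents. On reaching $u$, we need to reproduce only a finite-valued function of $X^u_t$: the value itself if $u$ is observed, and otherwise the features read by its already modified children. It is needed at only finitely many times. With probability as near 1 as we like, it equals a function of $U^u_t$ and finitely many finite-valued features of individual past values of the parents, since such features generate the sigma algebra of their past. Let $u$ output this function instead. By stationarity and a union bound, the modified record agrees with the original with probability arbitrarily near 1. It also depends on the noises only within a finite window.

Now replace each noise by a process that, independently with probability $\delta$ at each step, restarts as a fresh copy of the original. Given no restart in the window, its law there is unchanged, so the law of the record changes by $O(\delta)$ in total variation. The resulting $G$-process is a time-invariant function of an independent, identically distributed sequence, and is therefore mixing. ∎
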